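# NUMBER OF ITERATIONS NEEDED FOR CONSTRUCTION OF CLASS REGIONS: A SQUARE-ROOT LAW FOR THE RANDOMIZED SUBCLASS METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**—The randomized subclass method builds a class region from hyper-rectangles grown along random permutations of the samples. The worst-case number of permutations needed to cover $k$ subclasses in $\mathbf R^d$, up to a fraction $\varepsilon$ of the positive samples, is shown to be $\exp\Theta(\sqrt{dL}+L\ln(2+d/\ln L))$, where $L=\ln(k/\varepsilon)$. The proof rests on a sharp distribution-free inequality for the hyper-rectangle spanned by a few random points. A modified method learns any union of $k$ hyper-rectangles, as a union of hyper-rectangles, in time $\mathrm{poly}(d,k,1/\varepsilon)\exp O(\sqrt{d\ln k})$. For $k\ge4d^2$, this exponent is optimal among methods based on tests of exclusiveness.

Subclass method  Randomized algorithm  Hyper-rectangles  PAC learning  Entropy  Lower bounds

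## 1. INTRODUCTION

A union of axis-parallel hyper-rectangles describes a class region in a form that can be read as a list of rules. The subclass method[1] obtains such hyper-rectangles by a combinatorial search. Kudo, Yanagi and Shimbo[2] replaced the search by a greedy scan in random order, and asked how often the scan has to be repeated. Their bound is of order $n^{2d}/\varepsilon$ for $n$ positive samples and $d$ features. It measures the missed subclasses by the probability that the algorithm produces them, so the number of iterations needed to recover the *region* was left open.

The corresponding problem in PAC learning[3] is to learn a union of $k$ hyper-rectangles under an arbitrary distribution. Polynomial-time algorithms are known when $d$ or $k$ is fixed, with degree growing in that parameter.[4–6] For binary features, Alekhnovich *et al.*[7] need time $\exp O(\sqrt{d\ln k}\,\ln d)$. The power of $d$ can be lowered to $1/3$ if the output need not be a union of hyper-rectangles.[8] Recent subexponential algorithms for real features treat polyhedra with a margin[9] and functions of very few half-spaces.[10] These results do not cover unions of many hyper-rectangles with real features.

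In this paper we determine, up to a constant factor in the exponent, how many iterations the algorithm of reference (2) needs to recover a region. The answer does not depend on the numbers of samples, and it is $\exp\Theta(\sqrt{d\ln(k/\varepsilon)})$ unless $k/\varepsilon$ is nearly exponential in $d$ or larger. Thus the algorithm, without any change, is a distribution-free learning algorithm that is subexponential in the dimension. We then give a better choice of permutations, a matching lower bound, and a version for overlapping classes. The resulting bound for real features is smaller than that of reference (7) for binary ones.

## 2. SUBCLASS PROBLEMS

A *rectangle* means a closed axis-parallel hyper-rectangle, and $\mathrm{Rect}(X)$ is the smallest one containing $X$. An instance consists of disjoint finite sets $S^+,S^-\subseteq\mathbf R^d$, with $|S^+|=n$. A set $X\subseteq S^+$ is *exclusive* if $\mathrm{Rect}(X)\cap S^-=\emptyset$. A maximal exclusive set is a *subclass*.

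**Basic procedure.**[2] Start with the empty set. Scan $S^+$ in the order of a permutation $\sigma$, and add each sample whose addition leaves the set exclusive. The result $X_\sigma$ is a subclass.

The *randomized subclass method* runs this procedure on $s$ independent uniform permutations. A sample is *covered* when it belongs to one of the results.

**Definition.** Let $s^*(d,k,\varepsilon)$ be the least $s$ with the following property. For every instance in $\mathbf R^d$ and all exclusive sets $X_1,\dots,X_k$, with probability at least $1/2$ the method leaves at most $\varepsilon n$ samples of $X_1\cup\dots\cup X_k$ uncovered.

We assume $k\ge2$ and $0<\varepsilon\le1/4$, so that $L=\ln(k/\varepsilon)>2$. The letters $c,C$ denote positive absolute constants.

It is convenient to give each point $2d$ coordinates by setting $x_{d+j}=-x_j$. For a nonempty list $Y$ of points, put
$$J(x,Y)=\{j\le 2d:\ x_j>y_j\text{ for every }y\in Y\}.$$
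Then $x\in\mathrm{Rect}(Y)$ exactly when $J(x,Y)=\emptyset$.

## 3. RECTANGLES SPANNED BY RANDOM SAMPLES

In this section, we study
$$p(d,r)=\inf_\mu\ \Pr\{x\in\mathrm{Rect}(y^1,\dots,y^r)\},$$
where $\mu$ ranges over all distributions on $\mathbf R^d$ and the $r+1$ points are drawn independently from $\mu$. Symmetry gives $p(d,r)\ge1-2d/(r+1)$, but we need $r$ much smaller than $d$.

The case of two points goes back to Bárány and Lehel,[11] and there the guaranteed fraction is doubly exponentially small in $d$.[12] Spencer[13] and Kierstead[14] studied the related problem of sets in which no point is dominated by the maximum of $r$ others. The closest result is due to Hunter, Milojević, Sudakov and Tomon.[15] They showed by entropy that a random subset of a $d$-element set lies in the union of $r$ independent copies with probability at least $2^{-O(1+d/r)}$.

We borrow from them the observation that a union carries little information about any one of its independent members. Their inequality itself fails for real coordinates when $r$ is small (Corollary 1). We therefore apply the observation repeatedly, to the set of coordinates in which $x$ is still outside the rectangle.

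It suffices to treat finitely supported $\mu$. The general case follows by applying the result to the empirical distribution of $N$ samples and letting $N\to\infty$.

Entropy $H$ and mutual information $I$ use natural logarithms. The binary entropy satisfies $h(u)\le u\ln(e/u)\le2\sqrt u$.

### 3.1. *A coupling*

**Lemma 1.** Let $\xi=(x,J)$ be a random pair such that $x$ has distribution $\mu$, $J\subseteq\{1,\dots,2d\}$, and $\Pr\{j\in J\}\le\lambda$ for every $j$. For each integer $a\ge1$, there is a joint distribution of $\xi$ and a list $Y$ such that:

1. $Y$ has distribution $\mu^a$;
2. $I(\xi;Y)\le4d\sqrt{\lambda/a}$;
3. $\Pr\{j\in J\cap J(x,Y)\}\le\frac\lambda2\left(1+\frac{(a-1)\lambda}2\right)$ for every $j$.

*Proof.* Take independent copies $\xi_i=(y^i,J_i)$, $i=1,\dots,a$, of the given pair. Put $Y=(y^1,\dots,y^a)$ and $U=J_1\cup\dots\cup J_a$. Conditionally on $U$, take an independent copy $\xi_i'=(z^i,J_i')$, $i=1,\dots,a$, of the whole sequence. Realize $\xi$ as $\xi_1'$. It has the required distribution, and (1) holds.

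Since $\xi_1'$ and $Y$ are independent given $U$, we have $I(\xi;Y)\le I(\xi_1;U)$. The $\xi_i$ are independent and $U$ is symmetric in them, so
$$aI(\xi_1;U)\le I(\xi_1,\dots,\xi_a;U)=H(U)\le\sum_{j=1}^{2d}h(\Pr\{j\in U\})\le4d\sqrt{a\lambda}.$$
This proves (2).

For (3), fix $j$ and let $\rho=\Pr\{j\in J\}$. On the event $j\in U$, define
$$M=\max\{y^i_j:j\in J_i\},\qquad M'=\max\{z^i_j:j\in J_i'\}.$$
Given $U$, these are independent and identically distributed. Hence $M'\le M$ has conditional probability at least $1/2$. When it occurs, $j\in J_i'\setminus J(z^i,Y)$ for some $i$. All the pairs $(\xi_i',Y)$ have the same distribution, and therefore
$$a\Pr\{j\in J\setminus J(x,Y)\}\ge\frac12\Pr\{j\in U\}\ge\frac12\left(a\rho-\binom a2\rho^2\right).$$
Dividing by $a$ and subtracting from $\rho$ gives (3) with $\rho$ in place of $\lambda$. That bound is increasing in $\rho$. □

**Lemma 2.** Let $q\ge1$ and $T\ge0$ be integers. If $x$ and a list $Y$ of $4q+T$ points are drawn independently from $\mu$, then
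$$\Pr\left\{|J(x,Y)|\le\frac{16d}{2^Tq}\right\}\ge\frac14e^{-120d/q}.$$

*Proof.* We construct dependent points for which the event is likely, and then compare them with independent points.

Begin with $x$ and a list of $q$ points, all independent. Let $J^{(t)}$ be the value of $J(x,\cdot)$ on the list after $t$ rounds. By symmetry, $\Pr\{j\in J^{(0)}\}\le\lambda_0:=1/q$.

In round $t=0,\dots,T-1$, apply Lemma 1 to $(x,J^{(t)})$ with $a_t=\lceil q(2/3)^t\rceil$. Draw $a_t$ points from the resulting conditional distribution given $(x,J^{(t)})$, and append them to the list. The final length is at most $4q+T$. By induction, $\Pr\{j\in J^{(t)}\}\le\lambda_t$, where
$$\lambda_{t+1}=\frac{\lambda_t}2\left(1+\frac{q(2/3)^t\lambda_t}2\right).$$
Put $u_t=2^tq\lambda_t$. Then $u_0=1$ and $u_{t+1}=u_t(1+3^{-t}u_t/2)$, so
$$1/u_{t+1}\ge1/u_t-3^{-t}/2.$$
It follows that $u_t\le4$ for all $t$. Thus $\mathrm E|J^{(T)}|\le8d/(2^Tq)$. By Markov's inequality, the event of the lemma has probability at least $1/2$ for the constructed points.

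Let $\kappa$ be the relative entropy of their joint distribution with respect to that of independent points. By the chain rule and Lemma 1(1), $\kappa$ is the sum of the mutual informations of the rounds. Hence
$$\kappa\le\sum_t4d\sqrt{\lambda_t/a_t}\le\frac{8d}q\sum_{t\ge0}(3/4)^{t/2}\le\frac{60d}q.$$
Let $\pi$ be the probability of the event for independent points. Passing to the indicator of the event cannot increase relative entropy, so $\kappa\ge\frac12\ln(1/\pi)-\ln2$. This gives $\pi\ge\frac14e^{-120d/q}$. Lengthening the list to $4q+T$ can only shrink $J(x,Y)$. □

### 3.2. *Probability of inclusion*

**Theorem 1.** Let $q,b\ge1$ be integers.

(a) If $r\ge4q+\log_2d+5$, then $p(d,r)\ge\frac14e^{-120d/q}$.

(b) If $r\ge4q+\log_2(1+d/b)+7$, then $p(d,r)\ge\exp\{-C(d/q+2^b+b\ln2d)\}$.

*Proof.* For (a), take $T=r-4q$ in Lemma 2. The bound on $|J(x,Y)|$ is then less than 1.

For (b), take $T=\lceil\log_2(1+d/b)\rceil+4$. Let $Y$ be the first $4q+T$ points, and let $y',y''$ be two of the remaining ones. For each set $J$ of at most $b$ coordinates, put $A_J=\{x:J(x,Y)=J\}$. There are at most $(2d+1)^b$ such sets. Lemma 2 gives $\mathrm E\sum_J\mu(A_J)\ge\pi:=\frac14e^{-120d/q}$, and convexity gives
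$$\mathrm E\sum_J\mu(A_J)^3\ge\pi^3(2d+1)^{-2b}.$$
The left side is the probability that $x,y',y''$ belong to a common $A_J$. Given $Y$ and this $A_J$, the three points are independent and identically distributed.

A sequence of $v^2+1$ real numbers has a monotone subsequence of length $v+1$.[16] Applying this at most $b$ times, any $N=2^{2^b}+1$ points contain a subsequence of three that is monotone in every coordinate of $J$. By a union bound over triples, $(y',x,y'')$ has this property with conditional probability at least $N^{-3}$. In that case $x\in\mathrm{Rect}(Y,y',y'')$. Therefore $p(d,r)\ge\pi^3(2d+1)^{-2b}N^{-3}$. □

### 3.3. *Thin sets*

Write $\mathrm{top}(X)$ for the coordinatewise maximum of $X$, using only the ordinary coordinates. Call a finite set $\Pi$ *$(r,\beta)$-thin* if, for every list $Y$ of $r$ of its points, at most $\beta|\Pi|$ points $x\in\Pi$ satisfy $x\le\mathrm{top}(Y)$. Both constructions below are known. The second is the construction of scrambling orders in reference (13).

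**Lemma 3.** The space $\mathbf R^d$ contains:

(a) an $(r,2^{-\lfloor d/2r\rfloor})$-thin set;

(b) an $(r,r2^{-\ell})$-thin set, for every integer $\ell\ge1$ with $r2^r\ln(2\ell)\le d$.

*Proof.* (a) Take all binary vectors with $w=\lfloor d/2r\rfloor$ ones. The maximum of $r$ of them has at most $d/2$ ones, so it dominates at most a fraction $2^{-w}$.

(b) There are strings $v^1,\dots,v^d\in\{0,1\}^\ell$ that realize every pattern on every set of at most $r$ positions. Indeed, random strings fail with probability at most $(2\ell)^r(1-2^{-r})^d<1$. Map $u\in\{0,1\}^\ell$ to the point whose $j$th coordinate has binary expansion $u\oplus v^j$.

Given $r$ strings different from $u$, consider the first position at which each differs from $u$. For some $j$, the string $u\oplus v^j$ has a one in all these positions. In coordinate $j$, the image of $u$ exceeds the other $r$ images. Thus the maximum of $r$ points dominates no further point. □

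**Corollary 1.** Fix $0<\theta<1$, and let $d$ be sufficiently large. Then
$$p(d,r)=\exp\{-\Theta(d/r)\}\quad\text{if }(1+\theta)\log_2d\le r\le d,$$
$$p(d,r)\le\exp\{-\exp(d^{\theta/2})\}\quad\text{if }r\le(1-\theta)\log_2d.$$
The implied constants depend only on $\theta$.

*Proof.* In the first range, use Theorem 1(a) with $q=\lfloor(r-\log_2d-5)/4\rfloor$. For the opposite inequality, the uniform distribution on a cube gives probability $((r-1)/(r+1))^d\le e^{-2d/r}$. In the second range, use the uniform distribution on the set of Lemma 3(b), with $\ell=\lfloor\frac12\exp(d^\theta/\log_2d)\rfloor$. □

Thus there is a threshold at $\log_2d$ points. Above it, dependence between the features can worsen the exponent by only a constant factor.

## 4. PERFORMANCE OF THE RANDOMIZED SUBCLASS METHOD

### 4.1. *Coverage of important subclasses*

Reference (2) argued heuristically that the basic procedure favours large subclasses. The following is a rigorous statement about their coverage. The device of waiting until several samples fall in one component also appears in references (9) and (15).

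**Proposition 1.** If $A$ is exclusive and $\sigma$ is uniform, then for every $r\ge1$,
$$\mathrm E|X_\sigma\cap A|\ge(|A|/n)^r\,p(d,r)\,|A|.$$

*Proof.* Generate $\sigma$ as the order of first appearance in a sequence of independent uniform draws from $S^+$. With probability $(|A|/n)^r$, the list $Y$ of the first $r$ draws lies in $A$. Conditionally on this, its points are independent and uniform on $A$.

The procedure accepts all of them, because $A$ is exclusive. It also accepts every later sample in $\mathrm{Rect}(Y)$, since such a sample does not enlarge the current rectangle. Finally, the conditional expectation of $|A\cap\mathrm{Rect}(Y)|$ is at least $p(d,r)|A|$. □

### 4.2. *Difficult instances*

Put $K=\lfloor(k-1)/(2\varepsilon)\rfloor$. Then $K\ge k$ and $K^4\ge8K\ge k/\varepsilon$, so $\ln K\ge L/4$.

**Proposition 2.** We always have $s^*(d,k,\varepsilon)\ge K/4$. If $\mathbf R^{d-2}$ contains an $(r,\beta)$-thin set $\Pi$ with $\beta<1$, then
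$$s^*(d,k,\varepsilon)\ge\tfrac18\min\{K^r,1/\beta\}.$$

*Proof.* We prove the second statement first. Note that $|\Pi|>r$. Let
$$S^+=\{(x,i,-i):x\in\Pi,\ 1\le i\le K\}.$$
For $i<k$, let $X_i$ consist of the samples with index $i$. Let $X_k$ consist of all the others.

Call a nonempty $X\subseteq S^+$ *admissible* if $\mathrm{top}(X)\le\mathrm{top}(F)$, where $F$ is one of $X_1,\dots,X_k$ or an $r$-element subset of $S^+$. Define
$$S^-=\{\mathrm{top}(X):X\text{ is not admissible}\}.$$
The rectangle of $X$ contains $\mathrm{top}(X)$ and lies below it. Hence $X$ is exclusive exactly when it is admissible. In particular, $X_\sigma$ contains the first $r$ samples of $\sigma$.

Fix $i<k$, and let $F$ witness the admissibility of $X_\sigma$.

- If $F$ is an $r$-element subset, then $|X_\sigma\cap X_i|\le\beta|X_i|$ by thinness.
- If $F=X_{i'}$, the last two coordinates force $X_\sigma\subseteq X_{i'}$. Then $X_\sigma$ meets $X_i$ only if the first $r$ samples lie in $X_i$, an event of probability at most $K^{-r}$.

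After $s$ iterations, the expected covered fraction of $X_1\cup\dots\cup X_{k-1}$ is therefore at most $s(K^{-r}+\beta)$. This union has $(k-1)n/K\ge2\varepsilon n$ elements, so success requires covering at least half of it. Success with probability $1/2$ thus requires $s(K^{-r}+\beta)\ge1/4$.

For the first statement, place $K$ positive samples on a coordinate axis, with a negative sample immediately after each of the first $k-1$. Each of these $k-1$ samples is covered with probability $1/K$ per iteration, and the same argument applies. □

### 4.3. *The number of iterations*

We now obtain the main theorem.

**Theorem 2.** For all $d\ge1$, $k\ge2$ and $0<\varepsilon\le1/4$,
$$\tfrac18e^{c\Phi}\le s^*(d,k,\varepsilon)\le e^{C\Phi},\qquad\text{where }\ \Phi=\sqrt{dL}+L\ln\left(2+\frac d{\ln L}\right).$$
For $\delta\le1/2$, any $s\ge e^{C\Phi}\ln(1/\delta)$ gives success probability at least $1-\delta$. The lower bound holds even when $S^+$ is a union of $k$ exclusive sets.

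*Proof.* For the upper bound, take $q=\lceil\sqrt{d/L}\rceil$, $b=\lceil\ln L\rceil$, and the least $r$ allowed in Theorem 1(b). We have
$$rL=O(\Phi),\quad d/q\le\sqrt{dL},\quad2^b\le2L,\quad b\ln2d=O(\sqrt{dL}).$$
Hence $\gamma:=e^{-rL}p(d,r)/k\ge e^{-O(\Phi)}$.

Let $W_t$ be the uncovered part of $X_1\cup\dots\cup X_k$ after $t$ iterations. If $|W_t|>\varepsilon n$, some exclusive set $W_t\cap X_i$ has at least $|W_t|/k\ge e^{-L}n$ elements. By Proposition 1, the next iteration covers at least $\gamma|W_t|$ elements of $W_t$ in conditional expectation. The expectation of $|W_t|\,\mathbf 1\{|W_t|>\varepsilon n\}$ is therefore multiplied by at most $1-\gamma$ at each step. It follows that
$$\Pr\{|W_s|>\varepsilon n\}\le e^{-\gamma s}/\varepsilon,$$
which proves both upper bounds.

For the lower bound, we show that $\ln(8s^*)$ is at least a constant multiple of each term of $\Phi$. The first statement of Proposition 2 gives $\ln(8s^*)\ge L/4$.

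This settles the term $\sqrt{dL}$ when $d\le64L$. Otherwise take $r=\lceil\sqrt{d/L}\rceil$. Then $\lfloor(d-2)/2r\rfloor\ge\sqrt{dL}/16$ and $r\ln K\ge\sqrt{dL}/4$. Apply Lemma 3(a) and Proposition 2.

For the second term, put $z=d/\ln L$. The bound $L/4$ suffices unless $z$ exceeds a large absolute constant. In that case take $r=\lfloor\frac12\log_2z\rfloor$ and $\ell=\lceil rL\rceil$. Then
$$r2^r\ln(2\ell)=O(\sqrt z\,\ln^2z\,\ln L)\le d-2.$$
Lemma 3(b) gives a thin set with $1/\beta=2^\ell/r\ge2^{rL/2}$. Proposition 2 now yields $\ln(8s^*)\ge rL/4$, as required. □

The first term of $\Phi$ dominates when $L\le d/\ln^2d$. For fixed $k$ and $\varepsilon$, the number of iterations is $\exp\Theta(\sqrt d)$.

## 5. A MODIFIED ALGORITHM

Reference (2) suggested giving higher priority to samples not yet chosen. Giving priority to uncovered samples removes $\varepsilon$ from the exponent, but the threshold of Corollary 1 remains an obstacle for large $k$. We avoid it by treating the last few coordinates with median cuts, as in a multidimensional search tree.[17] Put
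$$\Psi=\sqrt{d\ln k}+\ln k,\qquad q=\lceil\sqrt{d/\ln k}\rceil,\qquad b=\lfloor d/q^2\rfloor.$$

### 5.1. *Choice of permutations*

**Seed procedure.** The input is $k$ and a nonempty finite set $W$.

1. Draw a list $Y$ of $5q+4$ independent uniform points of $W$.
2. Draw $J$ uniformly from the subsets of $\{1,\dots,2d\}$ of size at most $b$. Set $Z=\{x\in W:J(x,Y)\subseteq J\}$.
3. For each $j\in J$ in turn, make moves until a pass occurs. In a move, sort $Z$ by coordinate $j$ and choose uniformly among three actions: keep the lower $\lceil|Z|/2\rceil$ points, keep the other points, or pass.
4. Output $Z$.

The expected time is polynomial in $d$ and $|W|$.

**Lemma 4.** There is a number $\Lambda=e^{O(\Psi)}$ such that, for every rectangle $B$ with $|W\cap B|\ge|W|/k$,
$$\Pr\{Z\subseteq B\text{ and }|Z|\ge|W|/\Lambda\}\ge1/\Lambda.$$

*Proof.* With probability at least $k^{-(5q+4)}$, the list $Y$ lies in $A=W\cap B$. Condition on this. Lemma 2 with $T=q+4$ shows that a uniform $x\in A$ has $|J(x,Y)|\le b$ with probability at least $\frac14e^{-120d/q}$. There are at most $e^{2d\,h(b/2d)}\le e^{3d/q}$ choices of $J$. After step 2, therefore,
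$$\mathrm E\,|Z\cap B|/|A|\ge\pi:=\tfrac14e^{-123d/q}.$$
With probability at least $\pi/2$, we then have $|Z\cap B|\ge\beta|W|$, where $\beta=\pi/(2k)$. Assume this also.

Write $B=\{x:x_j\le t_j,\ j\le2d\}$. All points of $Z$ satisfy the constraints with $j\notin J$. We describe a short sequence of moves that enforces the others, keeping track of the density $|Z\cap B|/|Z|$. Initially it is at least $\beta$.

If all of $Z$ satisfies the current constraint, pass. Otherwise $|Z|\ge2$, so the lower part has at most $2|Z|/3$ points and the upper part at most $|Z|/2$. There are three cases.

- The lower part contains a point violating the constraint. Then all upper points violate it. Keep the lower part, which multiplies the density by at least $3/2$.
- The lower part satisfies the constraint and holds less than a quarter of $Z\cap B$. Keep the upper part, which also multiplies the density by at least $3/2$.
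- The lower part satisfies the constraint and holds at least a quarter of $Z\cap B$. Keep it, and pass on the next move. The density is multiplied by at least $1/4$.

The last case occurs at most $b$ times, and the density never exceeds 1. The number of moves is thus at most
$$\tau=2b+\log_{3/2}(4^b/\beta)=O(d/q+\ln k).$$
This sequence is chosen with probability at least $3^{-\tau}$. Each of its moves retains at least a third of $Z$, so it ends with $Z\subseteq B$ and $|Z|\ge3^{-\tau}\beta|W|$. Finally, $q\ln k+d/q=O(\Psi)$. □

In each iteration, the *modified method* applies the seed procedure to the set $W$ of uncovered positive samples. It then runs the basic procedure on a permutation that begins with $Z$.

**Theorem 3.** If $S^+$ is a union of at most $k$ exclusive sets, then after $s$ iterations of the modified method, the expected number of uncovered samples is at most $n\exp(-s/\Lambda^2)$.

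*Proof.* The rectangle of one of the exclusive sets contains at least $|W|/k$ points of $W$. By Lemma 4, with probability at least $1/\Lambda$, the seed is exclusive and has at least $|W|/\Lambda$ points. The basic procedure accepts all of an exclusive seed. Hence each iteration multiplies $\mathrm E|W|$ by at most $1-\Lambda^{-2}$. □

### 5.2. *Optimality*

The methods above use $S^-$ only through *tests*: a rectangle passes a test if it contains no negative sample. If maximality is not required, one test of $\mathrm{Rect}(Z)$ per iteration is enough in Theorem 3. Thus $e^{O(\Psi)}$ tests suffice to cover half of $S^+$ with probability $1/2$. The following converse uses a hiding argument in the spirit of Angluin.[18]

**Theorem 4.** Let $d\ge2$ and $k\ge4d^2$. Consider a randomized algorithm that is given $S^+$ and $k$, and has access to $S^-$ only through at most $Q$ adaptive tests. Suppose that, whenever $S^+$ is a union of at most $k$ exclusive sets, the rectangles that pass cover half of $S^+$ with probability at least $1/2$. Then $Q\ge\frac14e^{c\Psi}$.

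*Proof.* If $k$ positive samples on an axis are separated by negative ones, then $Q\ge k/2$. This suffices when $\ln k>d$. Otherwise put $w=\lfloor\sqrt{d\ln k}/8\rfloor\le d/8$. It is enough to show $Q\ge2^{w-1}$, and we may assume $w\ge1$.

Identify binary vectors with subsets of $\{1,\dots,d\}$, and let $S^+$ consist of all $w$-element subsets. Draw sets $H_1,\dots,H_k$, omitting each element from each set independently with probability $k^{-1/(2w)}$. Let $S^-$ consist of the sets of size greater than $d/2$ that meet every $H_i$.

The positive samples disjoint from $H_i$ form an exclusive set. These $k$ sets fail to cover $S^+$ with probability at most
$$2^d(1-k^{-1/2})^k\le2^de^{-2d}<1/4.$$
Hence the algorithm succeeds with probability at least $3/8$.

We may ignore rectangles with no binary point. Any other rectangle has a largest binary point $U$, and it passes exactly when $U\notin S^-$. Call the rectangle small if $|U|\le d/2$. A small rectangle always passes, and contains at most a fraction $2^{-w}$ of $S^+$. Any other fixed rectangle passes with probability at most
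$$k^{1-d/(4w)}\le k^{-d/(8w)}\le e^{-8w}.$$

Suppose $Q<2^{w-1}$, and fix the random choices of the algorithm. The tests it makes when exactly the small rectangles pass do not depend on the $H_i$. The true answers differ from these with probability at most $Qe^{-8w}<1/4$. If they do not differ, less than half of $S^+$ is covered. This is a contradiction. □

### 5.3. *Consequences for PAC learning*

We use two standard facts.

- Unions of at most $s$ rectangles have VC dimension $O(ds\ln2s)$, and so do fixed Boolean combinations of two such unions.[4]
- For a family of events of VC dimension $v$, a sample size polynomial in $v$, $1/\zeta$ and $\ln(2/\delta)$ makes all relative frequencies accurate within $\zeta$, with probability at least $1-\delta/2$.[19]

Real features are only compared, and a comparison counts as one step. Running times are expected times.

**Corollary 2.** Let the class region be a union of $k$ rectangles in $\mathbf R^d$, and let the distribution be arbitrary. With probability at least $1-\delta$, a union of rectangles with error at most $\varepsilon$ can be found from random labelled samples in time
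$$\mathrm{poly}(d,k,1/\varepsilon,\ln(1/\delta))\,\exp O(\sqrt{d\ln k}).$$
The unmodified method achieves the same guarantee in time $\mathrm{poly}(d,\ln(1/\delta))\,e^{O(\Phi)}$.

*Proof.* Run $s=\lceil\Lambda^2\ln(4/(\varepsilon\delta))\rceil$ iterations of the modified method, and output the union of the resulting rectangles. It contains no negative sample. By Theorem 3 and Markov's inequality, the training error is at most $\varepsilon/2$ with probability at least $1-\delta/2$. Since $s$ does not depend on the sample size, the two facts above give a sample size at which the true error exceeds the training error by at most $\varepsilon/2$. For the unmodified method, use Theorem 2 with $\varepsilon/2$ and $\delta/2$. □

When the classes overlap, exclusiveness has to be relaxed. Reference (6) treats the following noise model in time exponential in $k$.

**Corollary 3.** Let $G$ be a union of $k$ rectangles. Suppose that, at each point, the label disagrees with membership in $G$ with probability at most a known $\eta<1/2$. With probability at least $1-\delta$, a union of rectangles with classification error at most $\eta+\varepsilon$ can be found in time
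$$\mathrm{poly}(d,k,1/\varepsilon,\ln(1/\delta))\,\exp O(\sqrt{d\ln(k/\varepsilon)}).$$

*Proof.* Put $\alpha=\varepsilon/4$. Use the seed procedure with $k'=\lceil k/\alpha\rceil$ in place of $k$, and let $\Lambda$ be the corresponding number in Lemma 4. Put $s=\lceil\Lambda^2\ln(2/(\alpha\delta))\rceil$ and $\zeta=\alpha^2/(2\Lambda)$.

Draw $N$ samples and start with the empty region $F$. In each of $s$ iterations, let $W$ be the samples of both labels outside $F$, counted with multiplicity. Stop if $W$ is empty. Otherwise compute a seed $Z$ and put $R=\mathrm{Rect}(Z)$. Add $R$ to $F$ if at most a fraction $\eta+\alpha$ of $W\cap R$ is negative.

Choose $N$ so that, with probability at least $1-\delta/2$, the joint frequency of each label with each of the sets
$$F,\quad\overline F,\quad R\setminus F,\quad\overline{F\cup G}$$
is accurate within $\zeta$, for all rectangles $R$ and all unions $F$ of at most $s$ rectangles. Assume this accuracy holds.

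Suppose $|W\cap G|>\alpha N$. Then one rectangle of $G$ contains at least $|W|/k'$ points of $W$. With probability at least $1/\Lambda$, we have $R\subseteq G$ and $|W\cap R|\ge|W|/\Lambda\ge\alpha N/\Lambda$. In that case the number of negative samples in $W\cap R$ is at most
$$\eta|W\cap R|+2\zeta N\le(\eta+\alpha)|W\cap R|,$$
so $R$ is added. The expectation of $|W|\,\mathbf 1\{|W\cap G|>\alpha N\}$ is thus multiplied by at most $1-\Lambda^{-2}$ per iteration. At the end, $|W\cap G|\le\alpha N$ with probability at least $1-\delta/2$.

Counting errors separately in $F$, in $G\setminus F$ and outside $F\cup G$, the training error is at most $\eta+2\alpha+2\zeta$. The true error is at most $2\zeta$ larger, hence at most $\eta+\varepsilon$. □

## 6. CONCLUSIONS

We determined the worst-case number of iterations that the randomized subclass method needs to recover a region, for all $d$, $k$ and $\varepsilon$, up to a constant factor in the exponent. The method is subexponential in the dimension because, once $r$ is somewhat larger than $\log_2d$, the rectangle spanned by $r$ random samples has expected mass at least $e^{-O(d/r)}$ under every distribution. A different choice of permutations gives the exponent $\sqrt{d\ln k}+\ln k$, which is optimal for methods based on tests when $k\ge4d^2$.

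The constants have not been optimized. The lower bounds use very large sample sets, and Theorem 4 does not apply to algorithms that inspect the negative samples directly. The best constant in Corollary 1 and the optimal number of tests for small $k$ remain to be found.
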